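# Cohesion and the Number of Clusters Formed by Monotone Graph-Theoretic Cluster Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a cluster method assign possibly overlapping clusters to every graph on a set of $n$ points. Call the method admissible if it keeps every clique inside a cluster, is monotone under the addition of lines, ignores labels, and is authentic in Day's sense. We determine how many clusters an admissible method must form, in the worst case, if its clusters are to be cohesive. When no cluster may contain more than $s$ pairwise nonadjacent points, the least possible number is
$$\exp\left[\left(\frac{\pi^2}{6}+o(1)\right)\frac{n-s}{\ln D}\right],$$
provided that $D=\min\{s,(n-s)/\ln n\}$ tends to infinity. Equally sharp estimates follow for any fixed lower bound in $(0,1)$ on the cohesion index or the attenuation index. For such a bound, quasi-polynomially many clusters suffice without monotonicity, whereas the first two conditions alone force $\exp[\Omega(n/\ln^3 n)]$. Finally, if a method satisfying the first three conditions is also monotone under the addition of points, then either it reaches the Moon–Moser number $3^{n/3}$ infinitely often, or it forms arbitrarily large clusters of bounded average degree.

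## 1. INTRODUCTION AND SUMMARY

Let $P$ be a set of $n$ objects, and let the lines of a graph $G$ on $P$ record which pairs of objects are similar. A cluster method $\rho$ assigns to each such graph a family $\rho(G)$ of subsets of $P$, called clusters, which cover $P$ and none of which contains another. We write
$$N(\rho)=\max_G|\rho(G)|$$
for the largest number of clusters that the method ever forms.

Two classical methods mark the extremes. Single linkage forms at most $n$ clusters, but a cluster may induce nothing more than a tree. The clique method forms perfectly cohesive clusters, but by the theorem of Moon and Moser [14] there may be $3^{n/3}$ of them. Jardine and Sibson [10] introduced the flat cluster methods to occupy the ground between these two.

Day [6] examined whether the intermediate clusters can be trusted. He called a cluster authentic if it is formed by its own lines, and he graded authentic clusters by a cohesion index, taken from Estabrook [8], and by an attenuation index. He found that the flat methods based on connectivity cease to be authentic, apart from small cases, once their parameter exceeds two.

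This leaves a question about all methods at once. *How few clusters can a well-behaved method form while guaranteeing that every cluster is cohesive?*

Three lines of later work bear on the question.

- The axiomatic study of clustering was resumed by Kleinberg [11] and by Carlsson and Mémoli [4], whose excisiveness corresponds to authenticity. It was extended to overlapping clusters by Culbertson et al. [5] and to graphs by Agdur [1]. These papers concern the existence, representation, and computation of methods.
- Clusters have been counted for particular relaxations of the clique, such as the $s$-plexes of Seidman and Foster [16]. The bounds for general graphs are exponential [3, 17].
- The cliques of a single graph can be covered by few dense sets. This idea goes back to Kleitman and Winston [12]. Alon et al. [2], in the work closest to ours, show that $n^{O(\ln n)}$ sets suffice for any fixed density less than one.

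Covers of the last kind are chosen separately for each graph. A method that is to produce stratified clusterings must also be monotone: a cluster must not be broken up when further pairs become similar. We show that this requirement raises the number of clusters from quasi-polynomial to almost exponential, and we find the exact asymptotic form of its logarithm for admissible methods.

Admissible methods are defined in Sec. 2. Sections 3 and 4 contain the main result. Among admissible methods in which no cluster contains more than $s$ pairwise nonadjacent points,
$$\min_\rho\,\ln N(\rho)=\left(\frac{\pi^2}{6}+o(1)\right)\frac{n-s}{\ln D}\qquad\text{as } D=\min\left\{s,\frac{n-s}{\ln n}\right\}\to\infty. \tag{1}$$
This range spans the transition from exponentially many clusters, when $s$ is bounded, to polynomially many, when $n-s=O(\ln n)$. The lower bound comes from one complete multipartite graph whose part sizes form a harmonic sequence. The upper bound comes from a new method whose tolerance for missing lines grows exponentially with the size of the cluster.

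In Sec. 5 the result is expressed in terms of Day's two indices. The roles of the separate conditions are examined in Sec. 6. The optimal method depends on $n$, and in Sec. 7 we show that a cohesive method which is also monotone under the addition of points cannot improve on the Moon–Moser number for all large $n$. All bounds concern the number of clusters; no upper bound on running time is claimed.

## 2. ADMISSIBLE CLUSTER METHODS

The subgraph of $G$ induced by $X\subseteq P$ is written $\langle G|X\rangle$. The graph on all of $P$ having only the lines of $\langle G|X\rangle$ is written $G_X$. We write $G\le H$ if every line of $G$ is a line of $H$. A set is *complete* if its points are pairwise adjacent, and it is *covered* in $G$ if it lies in some cluster of $\rho(G)$.

A method is *admissible* if it satisfies the following conditions.

(A1) Every complete set in $G$ is covered in $G$.

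(A2) If $G\le H$, then every set covered in $G$ is covered in $H$ (monotone).

(A3) If $\phi$ is a permutation of $P$, then $\rho(\phi G)=\{\phi Q:Q\in\rho(G)\}$ (label invariant).

(A4) If $Q\in\rho(G)$, then $Q\in\rho(G_Q)$ (authentic).

Condition (A2) says exactly that the threshold graphs of every dissimilarity measure receive nested clusterings. Every flat cluster method satisfies (A1)–(A3). Unlike Jardine and Sibson, we do not require the clusters to be the cliques of an auxiliary graph. Following [6], a method is *consistent* if each cluster of $G$ lies in the point set $R$ of a component and is also a cluster of $G_R$.

The *spread* of a method is the largest number of pairwise nonadjacent points in any of its clusters, taken over all graphs. A bound on the spread is a very weak demand for cohesion, and it is the only demand used in the lower bounds of Secs. 3 and 6.

The construction will meet a stronger demand. For nonempty $X$, let
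$$\sigma(X)=|X|-\delta(\langle G|X\rangle),$$
where $\delta$ denotes minimum degree. Thus each point of $X$ is nonadjacent to at most $\sigma(X)$ points of $X$, itself included. The set $X$ is an *$s$-plex* if $\sigma(X)\le s$. An $s$-plex contains at most $s$ pairwise nonadjacent points.

The value of $\sigma$ does not increase when lines are added or when $X$ is replaced by a subset. If $\langle G|X\rangle$ has $p$ points, $q$ lines, and line connectivity $\lambda$, then
$$q\ge \tfrac12 p\,(p-\sigma(X)),\qquad \lambda\ge p-2\sigma(X). \tag{2}$$
The second inequality holds because any two points have at least $p-2\sigma(X)$ common neighbors.

Throughout, $s$ and $k$ are positive integers with $s+k=n$, and
$$D=\min\left\{s,\frac{k}{\ln n}\right\},\qquad D'=\min\left\{s,\frac{k}{\ln(en/k)}\right\}.$$
Unless another limit is named, asymptotic notation refers to $D\to\infty$ and is uniform in all other quantities. In proofs of such statements $D$ is assumed to be large. We then have
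$$D\le D',\qquad \ln D'\sim\ln D. \tag{3}$$
Indeed, $D'/D\le\ln n/\ln(en/k)$. This is at most $2$ when $k\le\sqrt n$. When $k>\sqrt n$, either $D=D'=s$, or $D>\sqrt n/\ln n$ and the ratio is at most $\ln n=D^{o(1)}$.

We use the standard estimates
$$\binom ta\ge\left(\frac ta\right)^a,\qquad \binom ta\ge 2^{\min\{a,t-a\}},\qquad \sum_{j\le y}\binom tj\le\left(\frac{et}{y}\right)^y\quad(0<y\le t).$$

The *multipartite graph* with disjoint parts $V_i\subseteq P$ is the graph in which two points are adjacent exactly when they lie in different parts. Points in no part are isolated and are called *unused*. Enlarging a part by unused points only adds lines.

**LEMMA 1**

*Let $\rho$ satisfy (A3), and let $G$ be multipartite with part sizes $t_i$. If some cluster has $a_i$ points in the $i$th part for each $i$, then*
$$|\rho(G)|\ge\prod_i\binom{t_i}{a_i}.$$

*Proof.* Permutations within the parts preserve $G$, and they carry the cluster to this many different clusters. ∎

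## 3. A LOWER BOUND FOR ADMISSIBLE METHODS

By Lemma 1, a method with few clusters must take most parts of a multipartite graph either almost entirely or hardly at all. We construct a graph in which some cluster must fill a small part and must nearly avoid the largest part. Authenticity prevents an abrupt change between these two behaviors, and the cheapest gradual change costs $\pi^2/6$.

**THEOREM 1**

*Every admissible method on $n=s+k$ points with spread at most $s$ satisfies, as $D\to\infty$,*
$$\ln N(\rho)\ge\left(\frac{\pi^2}{6}-o(1)\right)\frac{k}{\ln D}.$$

*Proof.* Put $N=N(\rho)$ and $T=\lfloor\sqrt{\ln D}\rfloor$. Let $w=rT$ be the largest multiple of $T$ such that
$$w\,\bigl(T+1+\ln(D'T)\bigr)\le(1-1/T)\,k.$$
By (3), and since $k\ge D$, we have $w\sim k/\ln D$ and $w\le k/T^2$. As $\pi^2/6<2$, we may assume that $N\le e^{2w}$.

*The graph.* Let $i_0=\lceil r/D'\rceil$, so that $1\le i_0\le r$ and $w/i_0\le D'T$. For $i_0\le i\le w$, take a part $V_i$ of size
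$$t_i=\max\{T,\lfloor w/i\rfloor\}.$$
These sizes sum to at most $wT+w(1+\ln(w/i_0))\le(1-1/T)k$. The remaining points form one further part $V_0$, whose size satisfies
$$t_0\ge s+k/T\ge n/T.$$
Let $G$ be the resulting multipartite graph. The sizes $t_0,t_{i_0},\dots,t_w$ are nonincreasing. Also $t_i=\lfloor w/i\rfloor$ for $i_0\le i\le r$, and $t_i=T$ for $i\ge r$.

*An ordered cluster.* By (A1), some covered set meets every part. Among such sets choose $Q$ of greatest cardinality. Subject to this, let $Q$ minimize $\sum_i ia_i$, where $a_i=|Q\cap V_i|$. Then $Q$ is a cluster, and we claim that
$$a_0\ge a_{i_0}\ge a_{i_0+1}\ge\dots\ge a_w\ge1. \tag{4}$$

Suppose that $i<j$ and $a_i<a_j$. Since $t_i\ge t_j$, there is a set $Q'$ with these two intersection numbers interchanged and the others unchanged. The graphs $\langle G|Q\rangle$ and $\langle G|Q'\rangle$ are isomorphic. By (A4) and (A3), $Q'$ is a cluster of $G_{Q'}$, and so by (A2) it is covered in $G$. This contradicts the choice of $Q$ and proves (4).

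*The small parts.* If $a_i<T$ for all $r\le i\le w$, then Lemma 1 gives $N\ge T^{w-r}>e^{2w}$. Hence one of these parts is contained in $Q$, and (4) gives
$$a_r=T. \tag{5}$$

*The largest part.* The bound on the spread gives $a_0\le s$, so that $t_0-a_0\ge k/T\ge Tw$. With $j=\min\{a_0,w\}$, Lemma 1 yields
$$e^{2w}\ge\binom{t_0}{a_0}\ge\binom{Tw+j}{j}\ge T^j.$$
Thus $j<w$, and $a_0\le 2w/\ln T$. It follows that $t_0/a_0\ge n/(Tw)\ge en/k$, and therefore $e^{2w}\ge(en/k)^{a_0}$. Since $2w\le k$, we have shown that
$$a_0\le\min\{D',\,2w/\ln T\}. \tag{6}$$

*The intermediate parts.* For $i_0\le i\le r$, put $u_i=ia_i/w$, so that $0<u_i\le1$. From (4)–(6),
$$u_{i_0}\le\frac1T+\frac{2}{\ln T}=o(1),\qquad u_r=1,\qquad u_{i+1}-u_i\le\frac{u_i}{i}\quad(i<r).$$
Define
$$h(z)=-z\ln z-(1-z)\ln(1-z),\qquad \Phi(u)=\int_0^u\frac{h(z)}{z}\,dz.$$
The function $h(z)/z$ is nonnegative and decreasing, so $\Phi$ is increasing and concave. Consequently
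$$\Phi(u_{i+1})-\Phi(u_i)\le\frac{h(u_i)}{u_i}\,(u_{i+1}-u_i)\le\frac{h(u_i)}{i}.$$
Moreover,
$$\Phi(1)=\int_0^1\left(-\ln z+\ln(1-z)-\frac{\ln(1-z)}{z}\right)dz=\frac{\pi^2}{6}.$$
Summing over $i$, we obtain
$$\sum_{i=i_0}^{r}\frac{h(u_i)}{i}\ge\Phi(1)-\Phi(u_{i_0})=\frac{\pi^2}{6}-o(1). \tag{7}$$

Stirling's formula gives $\ln\lfloor y\rfloor!=y\ln y-y+O(\ln(y+2))$ for real $y\ge0$. Applying it to $w/i$, $a_i$, and $w/i-a_i$, we find
$$\ln\binom{t_i}{a_i}=\frac wi\,h(u_i)+O\!\left(\ln\frac wi\right)\qquad(i_0\le i\le r).$$
The errors sum to $o(w)$, because $\sum_{i\le r}\ln(w/i)\le r\ln(eT)$. Lemma 1 and (7) now give $\ln N\ge(\pi^2/6-o(1))w$. ∎

## 4. A CLUSTER METHOD BASED ON A SLIDING TOLERANCE

Allowing each point a fixed number of missing lines still leaves exponentially many maximal sets. Suppose instead that a set of $p$ points is accepted when $\sigma$ is at most a fixed multiple of $e^{p/w}$. Then every proper superset of a cluster contains a point with many nonneighbors, and the larger the superset, the more there are.

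The next lemma turns this observation into a count. Its proof branches at a point with the most nonneighbors, as in the argument of Kleitman and Winston [12]. The nonneighbors are removed in small random batches, which is what preserves the constant.

**LEMMA 2**

*Let $M\ge8$ and $\nu\ge M(M+1)$ be integers, and let $a\ge M^2$ and $0<w\le\nu$ be real. Let $W$ be a set of at most $\nu$ points of a graph, and let $\mathcal Q$ be a family of $p$-point subsets of $W$, each with $\sigma\le a$. Suppose that every $C\subseteq W$ containing two distinct members of $\mathcal Q$ satisfies*
$$\sigma(C)\ge a\min\{e^{(|C|-p)/w},\,M\}.$$
*Then*
$$|\mathcal Q|\le\exp\left(\frac{\pi^2}{6}\,w+\frac{6\nu\ln M}{M}\right).$$

*Proof.* For $0\le x\le|W|-p$, let $f(x)$ be the largest number of members of $\mathcal Q$ contained in a subset of $W$ with $p+x$ points. Put $b=\lceil w/M\rceil$, so that $b+M\le2\nu/M$. For $x<b+M$,
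$$f(x)\le\binom{\nu}{x}\le R,\qquad\text{where } R=(eM/2)^{2\nu/M}. \tag{8}$$
For integers $y>b$, define
$$\theta_y=\left[(1-e^{-(y-b)/w})(1-2/M)\right]^{-1}.$$
These numbers exceed one and decrease with $y$.

Let $x\ge b+M$, and let $C\subseteq W$ have $p+x$ points and contain at least two members. Choose a point $v$ of minimum degree in $\langle G|C\rangle$, and let $S$ consist of the $\sigma(C)$ points of $C$ not adjacent to $v$. Since $M\le a/M$ and
$$e^{x/w}-e^{(x-b)/w}\ge b/w\ge1/M,$$
the hypothesis gives
$$|S|-M\ge a\min\{e^{(x-b)/w},\,M/2\}>a.$$

At most $f(x-1)$ members in $C$ omit $v$. A member containing $v$ has at most $a$ points in $S$. A uniformly random $M$-point subset of $S$ is therefore disjoint from it with probability at least
$$\left(1-\frac{a}{|S|-M}\right)^M\ge\theta_x^{-M}.$$
Each such subset is disjoint from at most $f(x-M)$ members in $C$. Hence at most $\theta_x^Mf(x-M)$ members in $C$ contain $v$, and
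$$f(x)\le\max\{1,\ f(x-1)+\theta_x^Mf(x-M)\}. \tag{9}$$

Let $\Theta_x=\prod_{b<y\le x}\theta_y$ and $z=M^{1/M}$. For $x\ge b+M$ we have $\theta_x^M\Theta_{x-M}\le\Theta_x$. Also $z^{-1}+z^{-M}\le e^{-2/M}+1/M\le1$. Induction from (8) and (9) now gives
$$f(x)\le Rz^x\Theta_x.$$
Finally,
$$\ln\Theta_x\le-w\int_0^\infty\ln(1-e^{-t})\,dt+\frac{4\nu}{M}=\frac{\pi^2}{6}\,w+\frac{4\nu}{M}.$$
Take $x=|W|-p$ and use $2\ln(eM/2)+\ln M+4\le6\ln M$. ∎

To define the method, assume that $D$ is large and put
$$M=\lceil\ln D\rceil^2,\qquad m=k+\lceil 2D/M\rceil,\qquad w=\frac{m}{\ln(D/M^5)},\qquad g(p)=M^2e^{p/w}.$$
Then $k<m\le n$, $m\sim k$, $w\sim k/\ln D$, and $g(m)=D/M^3$.

A *seed* is a set of $m$ points with $\sigma\le D/M^2$. Two seeds are *close* if their union has $\sigma\le D/M$. A family of seeds is *connected* if it forms a connected graph under this relation. A nonempty set $X$ is *accepted* if it is of at least one of the following types.

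(C1) $X$ is complete.

(C2) $k/M\le|X|<m$ and $\sigma(X)\le g(|X|)$.

(C3) $X$ is the union of a connected family of seeds.

(C4) $|X|\ge2$ and $\langle G|X\rangle$ is $2k$-line-connected.

The clusters of the *sliding method* $\mu$ are the accepted sets that are maximal under inclusion.

Type (C2) is the essential one. Type (C3) adapts the clique percolation of Palla et al. [15] to nearly complete sets, and type (C4) supplies Matula's line-components [13]. Note that
$$|X|\ge m\ \text{ and }\ \sigma(X)\le D/M^2\quad\text{imply that $X$ is of type (C3)}, \tag{10}$$
since the $m$-point subsets of such a set are pairwise close seeds.

**THEOREM 2**

*For all sufficiently large $D$, the sliding method on $n=s+k$ points is admissible and consistent, and each of its clusters is an $s$-plex. As $D\to\infty$,*
$$\ln N(\mu)\le\left(\frac{\pi^2}{6}+o(1)\right)\frac{k}{\ln D}.$$
*Furthermore, if a cluster has $p$ points, $q$ lines, and line connectivity $\lambda$, and if $j=\min\{k,p-1\}$, then*
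$$\lambda\ge(1-o(1))\,j,\qquad q\ge(1-o(1))\left[jp-\tfrac12 j(j+1)\right]. \tag{11}$$

*Proof.* *Cohesion.* We show that every accepted set is a connected $s$-plex satisfying (11). This is clear for type (C1). A set of type (C2) has
$$\sigma\le D/M^3\le\min\{s,\,p/M^2\},$$
so the assertion follows from (2). A set of type (C4) has line connectivity and minimum degree at least $2k$, so $q\ge kp$ and $\sigma\le s$.

For type (C3), list the seeds so that each after the first is close to an earlier one. By (2), the first seed is $k$-line-connected and has at least $mk/2$ lines. Add the remaining points one at a time, following the list. Each is adjacent to at least $m-D/M\ge k$ points of an earlier seed. The union is therefore $k$-line-connected and has at least $k(p-m/2)$ lines. Since $p\ge m\sim k$, this gives (11). The minimum degree is at least $k$, so $\sigma\le n-k=s$.

*Admissibility.* Whether $X$ is accepted depends only on the isomorphism type of $\langle G|X\rangle$, and acceptance is preserved when lines are added. Together with (C1), this gives (A1)–(A3).

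Suppose that $Q\in\mu(G)$ and $G_Q\le H\le G$. Then $Q$ is accepted in $H$, and any superset accepted in $H$ is accepted in $G$. Thus $Q\in\mu(H)$. This proves (A4). It also proves consistency, because clusters are connected.

*Reduction to small sets.* Fix $G$. Starting from $P$, whenever a piece with at least two points is not $2k$-line-connected, split it into two nonempty pieces joined by fewer than $2k$ lines. The process ends after fewer than $n$ splits.

Each final piece is accepted, so at most $n$ clusters lie within final pieces. Call a set *divided* if it lies in no final piece. A set of type (C4) is never divided.

Let $X$ be divided, with $\sigma(X)\le D/M^2$. Consider the first split that separates two points $u,v$ of $X$. The set $X$ lies in the piece being split. Any point of $X$ that is not an endpoint of a line cut by this split is nonadjacent to $u$ or to $v$. Hence $X$ lies in a *window*, by which we mean the endpoints of the lines cut by one split, together with at most $2D/M^2$ further points.

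A window has at most $5k$ points. Since $D\ln n\le k$, the number of windows is at most
$$n(n+1)^{2D/M^2}=e^{o(w)}.$$
In particular $n=e^{o(w)}$. (A similar reduction for cliques, based on degeneracy, appears in [7].) We apply Lemma 2 to windows with $\nu=5k$, so that its error term is $30k(\ln M)/M=o(w)$.

*Divided clusters of type (C1).* A complete set with at least $k/M$ points is also of type (C2) or (C3). Each window contains at most $(5eM)^{k/M}=e^{o(w)}$ smaller sets.

*Divided clusters of type (C2).* Each of these lies in a window. Fix a window and a cardinality $p$, and put $a=g(p)$, so that $M^2\le a\le D/M^3$. A set $C$ containing two such clusters is not accepted, by their maximality. If $|C|<m$, it follows that
$$\sigma(C)>g(|C|)=ae^{(|C|-p)/w}.$$
If $|C|\ge m$, then (10) gives $\sigma(C)>D/M^2\ge Ma$. Lemma 2 therefore bounds the number of these clusters by $\exp[(\pi^2/6+o(1))w]$. There are at most $n$ choices of $p$.

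*Divided clusters of type (C3).* By maximality, each of these is the union of an entire component of the closeness graph on all seeds.

Two close seeds cannot lie in different final pieces. They would be joined by at least $mk\ge2k$ lines, whereas the split that separated the pieces cut fewer than $2k$. Hence the component belonging to a divided cluster contains a divided seed.

Choose one such seed for each cluster. The chosen seeds lie in windows and come from different components. Any set containing two of them thus has $\sigma>D/M$. Apply Lemma 2 with $p=m$, with $a=D/M^2$, and with $1$ in place of $w$. It shows that a window contains at most $e^{o(w)}$ chosen seeds.

Summing over windows and types gives $|\mu(G)|\le\exp[(\pi^2/6+o(1))w]$. ∎

Theorems 1 and 2 prove (1). They also show that the answer is the same whether we merely bound the spread by $s$ or require every cluster to be an $s$-plex.

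Because the estimates are uniform, they describe the two ends of the range as well. Theorem 1, applied with a sufficiently large constant $s$, shows that admissible methods of bounded spread form exponentially many clusters. Theorem 2, applied with $k$ a sufficiently large constant multiple of $\ln n$, gives a method with polynomially many.

## 5. THE COHESION AND ATTENUATION INDICES

Day [6] normalizes his indices separately for each method. Comparing methods requires a common scale, and we use the single-linkage one. For a cluster with $p\ge3$ points, $q$ lines, and line connectivity $\lambda$, the *cohesion index* and the *attenuation index* are then
$$\chi=\frac{2(q-p+1)}{(p-1)(p-2)},\qquad \psi=\frac{\lambda-1}{p-2}.$$
For $p\le2$, both are taken to be one if the cluster is complete and zero otherwise.

Let $N_\chi(n,\gamma)$ be the least value of $N(\rho)$ among admissible methods on $n$ points all of whose clusters have $\chi\ge\gamma$. Define $N_\psi(n,\gamma)$ in the same way.

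**THEOREM 3**

*For fixed $0<\gamma<1$ and $n\to\infty$,*
$$\ln N_\chi(n,\gamma)\sim\frac{\pi^2}{6}\left(1-\sqrt{1-\gamma}\right)\frac{n}{\ln n},\qquad \ln N_\psi(n,\gamma)\sim\frac{\pi^2}{6}\,\gamma\,\frac{n}{\ln n}.$$

*Proof.* A cluster containing $a$ pairwise nonadjacent points lacks at least $a(a-1)/2$ lines and has $\lambda\le p-a$. Hence
$$1-\chi\ge\left(\frac{a-1}{n}\right)^2,\qquad 1-\psi\ge\frac{a-1}{n}. \tag{12}$$
The spread is thus at most $\sqrt{1-\gamma}\,n+1$ in the first case and at most $(1-\gamma)n+1$ in the second. For these values $\ln D\sim\ln n$, and Theorem 1 gives the lower bounds.

For the upper bounds, use the sliding method with $k=\lceil\beta n\rceil$, where $0<\beta<1$ is fixed. Complete clusters have both indices equal to one. Every other cluster has $p\ge k/M\to\infty$, and so $j/p\ge\beta-o(1)$ in (11). Since
$$jp-\tfrac12j(j+1)=\binom p2-\binom{p-j}{2},$$
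we obtain $\chi\ge1-(1-\beta)^2-o(1)$ and $\psi\ge\beta-o(1)$. Now let $\beta$ decrease to $1-\sqrt{1-\gamma}$ or to $\gamma$, respectively. ∎

The value $\gamma=1$ behaves differently. It forces the clique method, for which $\ln N\sim(n/3)\ln3$. Yet with $s=\lceil n/\ln n\rceil$, Theorem 2 gives a method whose two indices tend to one uniformly over all clusters, and for which $\ln N\sim\pi^2n/(6\ln n)$.

## 6. WEAKER AND STRONGER CONDITIONS

One might hope to escape Theorem 1 by tolerating clusters that are not authentic. This can save at most a constant factor in $\ln N(\rho)$.

**THEOREM 4**

*Let $\rho$ satisfy (A1)–(A3) and have spread at most $s=n-k$. If $D$ is sufficiently large, then $\ln N(\rho)\ge k/(20\ln D)$.*

*Proof.* Let $\ell$ be the largest power of two with $\ell(6+2\log_2D')\le k/2$. By (3), and since $(\ln2)^2/8>1/20$, it suffices to prove that $N(\rho)\ge2^\ell$. Suppose otherwise. Let $J$ be the least nonnegative integer for which $2^J>D'$ or $2^J=\ell$. Then $4\ell+2\ell J\le k/2$.

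We claim that for each $0\le j\le J$ there is a multipartite graph, using $4\ell+2\ell j$ points, with $\ell/2^j$ designated parts of size $2^{j+2}$ and with a covered set having at least $2^j$ points in each designated part. For $j=0$ this follows from (A1).

Given such a graph with $j<J$, extend the covered set to a cluster. A designated part in which the cluster has fewer than $2^{j+1}$ points contributes to the product in Lemma 1 a factor of at least
$$\binom{2^{j+2}}{2^j}\ge2^{2^{j+1}}.$$
So there are fewer than $\ell/2^{j+1}$ such parts. Retain the designation of exactly $\ell/2^{j+1}$ of the others, and double their sizes with $2\ell$ unused points. By (A2), the claim holds for $j+1$.

At stage $J$, add all unused points to one designated part. Its size becomes $t\ge s+k/2$, and some cluster has $a$ points in it, where $2^J\le a\le s$. Since $\binom ta<2^\ell$ and $t-a\ge\ell$, we have $a<\ell$. Thus $2^J\ne\ell$, and so $a>D'$.

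On the other hand, $t/a\ge n/(2\ell)\ge en/k$, which gives $a\ln(en/k)<\ell<k$. Together with $a\le s$, this yields $a\le D'$, a contradiction. ∎

Taking $k$ to be a large constant multiple of $\ln n$ gives a strong consequence. A method that satisfies (A1)–(A3) and forms only polynomially many clusters must, for some graph, place $n-O(\ln n)$ pairwise dissimilar objects in one cluster.

A nearly exponential bound survives even if the method may use the labels.

**THEOREM 5**

*Let $\rho$ satisfy (A1) and (A2) and have spread at most $s=n-k$, where $k\ge2\log_2n$. Then*
$$\ln N(\rho)\ge\frac{k^3}{8n^2(\log_2n)^3}.$$

*Proof.* Let $w=2^J$ be the largest power of two not exceeding $k/(2\log_2n)$. Then $J+1\le\log_2n$ and $(J+1)w\le k/2$.

We construct random multipartite graphs $G_0\le\dots\le G_{J+1}$. For $j\le J$, the graph $G_j$ has $w/2^j$ *active* parts of size $2^j$, with union $A_j$. The graph $G_0$ has $w$ uniformly random one-point parts, all active.

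For $j<J$, obtain $G_{j+1}$ by doubling each active part with uniformly random unused points. A uniformly random half of the enlarged parts remain active. Obtain $G_{J+1}$ by adding all unused points to the single active part of $G_J$. In each case let $A_j^+$ be the union of the parts enlarged in passing to $G_{j+1}$. Put
$$x_j=\mathbb E\max_{Q\in\rho(G_j)}\frac{|Q\cap A_j|}{w},\qquad y_j=\mathbb E\max_{Q\in\rho(G_{j+1})}\frac{|Q\cap A_j^+|}{|A_j^+|}.$$
By (A1), $x_0=1$. Averaging over the choice of active parts gives $x_{j+1}\ge y_j$ for $j<J$.

The distribution of the construction is invariant under permutations of $P$. Hence, conditional on $G_{j+1}$ and $A_j^+$, the set $A_j$ consists of independent uniform $2^j$-point subsets of the enlarged parts. For a fixed set $Q$, the variable
$$Z_Q=\frac{|Q\cap A_j|}{w}-\frac{|Q\cap A_j^+|}{|A_j^+|}$$
then has mean zero. It satisfies $\mathbb E\,e^{tZ_Q}\le e^{t^2/(8w)}$ for real $t$, by Hoeffding's bound, which also holds for sampling without replacement [9]. By Jensen's inequality,
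$$\mathbb E\max_{Q\in\rho(G_{j+1})}Z_Q\le\inf_{t>0}\left(\frac{\ln N(\rho)}{t}+\frac{t}{8w}\right)=\sqrt{\frac{\ln N(\rho)}{2w}}.$$
Denote the last quantity by $\varepsilon$. Condition (A2) gives $x_j\le y_j+\varepsilon$, and therefore $y_J\ge1-(J+1)\varepsilon$.

The set $A_J^+$ consists of at least $n-k/2$ pairwise nonadjacent points, so
$$y_J\le\frac{s}{n-k/2}\le1-\frac{k}{2n}.$$
Thus $\varepsilon\ge k/(2n\log_2n)$. The theorem follows because $w\ge k/(4\log_2n)$. ∎

Without (A2) the obstruction disappears, even if the other three conditions are kept. To see this, we use a symmetric form of the branching behind the covers of [2, 12]. Fix $0<\varepsilon\le1/4$, and call a point of $U$ *loose* if it is nonadjacent to more than $\varepsilon(|U|-1)$ other points of $U$.

Start with the point sets of the components of $G$. Replace any set $U$ that has loose points by the following sets: the set of its other points, if nonempty, and, for each loose point $v$, the set consisting of $v$ and its neighbors in $U$. When no set has a loose point, keep the maximal sets.

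Conditions (A1) and (A3) are immediate. A final set $Q$ is connected and has no loose point, so it is also a cluster of $G_Q$. Each replacement of the second kind multiplies $|U|-1$ by less than $1-\varepsilon$. A sequence of replacements has length at most $n$ and contains at most $1+\varepsilon^{-1}\ln n$ of this kind. Hence there are $n^{O(\varepsilon^{-1}\ln n)}$ clusters. A cluster that is not complete has more than $1/\varepsilon$ points, so by (2) both indices are $1-O(\varepsilon)$.

In the other direction, flatness makes the number of clusters larger: every flat method with spread at most $n-k$ has
$$N(\rho)\ge3^{\lfloor k/3\rfloor}.$$
To see this, take $r=\lfloor k/3\rfloor$ parts of three points each. If no cluster contains two points of one part, then (A1) gives at least $3^r$ clusters.

Otherwise, consider the graph in which $3r-2$ points are adjacent to all others and there are no further lines. By (A1)–(A3), every pair of points is covered in it. The clusters of a flat method are the cliques of a graph, so $P$ is a cluster. The spread is then at least $n-3r+2>n-k$, a contradiction.

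Table 1 collects these results, using (12).

**TABLE 1.** Least value of $\ln N(\rho)$ when every cluster has $\chi\ge\gamma$, for fixed $0<\gamma<1$

| Conditions on the method | Least value of $\ln N(\rho)$ |
|---|---|
| (A1), (A3), (A4) | $O(\ln^2n)$ |
| (A1), (A2) | $\Omega(n/\ln^3n)$ and $O(n/\ln n)$ |
| (A1)–(A3) | $\Theta(n/\ln n)$ |
| (A1)–(A4) | $(\pi^2/6+o(1))(1-\sqrt{1-\gamma})\,n/\ln n$ |
| Flat | $\Theta(n)$ |

We have not determined the order of growth in the second row or the constant in the third.

## 7. METHODS DEFINED ON ALL FINITE SETS

The sliding method is tuned to the number of objects. Most familiar definitions of a cluster are not, and they satisfy the following strengthening of (A2) and (A3). It is the functoriality under injective maps studied in [1, 4, 5].

(A5) The method is defined on all finite graphs. If an injection from the points of $G$ to the points of $H$ carries lines to lines, then it carries covered sets to covered sets.

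**THEOREM 6**

*Let $\rho$ satisfy (A1) and (A5). Suppose that, for all sufficiently large $n$, every graph on $n$ points has fewer than $3^{n/3}$ clusters. Then there is a constant $c$ such that $\rho$ forms arbitrarily large clusters in which all but at most $c$ points are pairwise nonadjacent.*

*Proof.* Fix $r\ge3$ such that the hypothesis holds for $n\ge r$. A *state* consists of a multipartite graph with $r$ parts of sizes $t_i$ and no unused points, together with a covered set having $a_i\ge1$ points in the $i$th part. By (A5), the set remains covered when parts are enlarged by new points. If
$$\prod_i\binom{t_i}{a_i}\ge3^{(t_1+\dots+t_r)/3}, \tag{13}$$
then by Lemma 1 the set is not a cluster. Some $a_i$ can therefore be increased by one.

A *$j$-run* is an infinite sequence of such increases in which $j$ parts are *free* and the others have fixed sizes. The free parts are enlarged as needed to maintain $t_i=2a_i+1$ if $j\ge2$, and $t_i=3a_i$ if $j=1$. In any run, the sum of the $a_i$ over the free parts tends to infinity.

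An $r$-run exists. By (A1) we may start with every $a_i=1$, and (13) always holds because $\binom{2a+1}{a}\ge3^{(2a+1)/3}$ for $a\ge1$.

Suppose that a $(j+1)$-run exists, where $j\ge1$. Stop it at a late state, and fix the size of a free part with the least $a_i$. Let $A$ be the sum of the $a_i$ over the remaining free parts. In this and every later state, the fixed parts contain at most $2A/j+c'$ points, where $c'$ does not depend on when the run was stopped.

- If $j\ge2$, the graph has at most $3A+c'+r$ points, and the product in (13) is at least $4^A/(A+1)^r$.
- If $j=1$, enlarge the free part to $3A$ points. The graph has at most $5A+c'$ points, and the product is at least $(27/4)^A/(3A+1)$.

Since $4>3$ and $27/4>3^{5/3}$, inequality (13) holds from then on, provided that we stopped late enough. So a $j$-run exists.

It follows that there is a $1$-run. The clusters containing its covered sets have arbitrarily many points in one part and boundedly many elsewhere. ∎

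Each cluster produced by Theorem 6 has average degree at most $2c$. Consider, then, any method satisfying (A1) and (A5) in which the average degree of a cluster must tend to infinity with its size, however slowly. For infinitely many $n$, it forms at least $3^{n/3}$ clusters in some graph on $n$ points. The clique method never forms more than $3^{n/3}$ [14], so in this sense it is optimal among all such methods.
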